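# Error Analysis of Engression with High-Dimensional Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engression trains a generator $Y=f(X,\varepsilon)$ by minimizing the energy score. We determine, up to logarithms, how its worst-case excess risk depends on the response dimension $p$ when the generator is compositional and the input dimensions may also be large. Let $\gamma$ be the effective ratio of smoothness to dimension, and let $\theta=(2\gamma-1)/(2\gamma+1)$. For $\gamma>1/2$, the minimax rate is $n^{-1/2}(1\wedge p/n)^{\theta/2}$, whereas the rate of engression is the same expression with $p^2$ in place of $p$. Minimizing the energy score is therefore polynomially suboptimal for the energy risk itself. The minimax rate is recovered by mapping each response coordinate onto circular arcs before computing the score. For $\gamma\le1/2$, both rates equal $n^{-\gamma}$ for every $p$.

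## 1 Introduction

Distributional regression estimates the law of a response $Y\in\mathbb R^p$ given covariates $X\in\mathbb R^d$. Generative methods are especially useful when $Y$ is an image or a spatial field. For example, engression (Shen and Meinshausen, 2025) has been applied to climate downscaling (Schillinger et al., 2025). In such problems, $p$ can be comparable to the sample size $n$, or larger.

Most of the available theory treats $p$ as a constant. Chen, Guo and Shen (2026) prove the excess risk bound $n^{-\gamma/(2\gamma+1)}$, up to logarithms, for compositional generators. Huang, Xu and Zhu (2026) obtain the same order for Hölder generators, and Tan, Li and Xue (2026) improve it by localization. Chai, Fan and Gu (2026) reach $n^{-2\gamma/(2\gamma+1)}$ for scalar responses with a Lipschitz conditional distribution function. Kunkel, Trabs and Gneiting (2026) derive minimax rates for smooth conditional densities in fixed dimension. Closest to our setting, Hwang, Tan and Zhu (2026) let the dimensions of a compositional model increase and give growth conditions for consistency.

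The framework of Chen, Guo and Shen (2026) suggests a sharper question. Their Euclidean norm is normalized by $p$, and their smoothness assumption is imposed coordinate by coordinate. Both remain meaningful as $p\to\infty$. Their networks, however, have a number of weights proportional to $p$, so their argument gives nothing once $p\ge n$. *What is the statistical cost of a large response dimension, and does engression pay only that cost?*

We show that the cost is a specific power of $p$, and that engression pays its square, until the rate saturates at $n^{-1/2}$. We then construct a modified score that attains the optimal dependence. The upper bounds need no density assumption and depend only logarithmically on the covariate and noise dimensions.

The modification has precedents. In high-dimensional testing, the energy distance is known to respond mainly to means and total variances, and coordinatewise transformed distances have been proposed as a remedy (Sarkar and Ghosh, 2018; Chakraborty and Zhang, 2021; Zhu and Shao, 2021). Pacchiardi et al. (2024) train generators with energy scores on patches of the response. To our knowledge, neither a loss in estimation rate nor its optimal repair has been established before.

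Section 2 describes the model and the estimators, and Section 3 the networks. Section 4 states the rates and the error decomposition behind them. Section 5 concludes, and Section 6 contains the remaining proofs.

*Notation:* For $z\in\mathbb R^p$, put $\|z\|_2=(p^{-1}\sum_jz_j^2)^{1/2}$. For functions, $\|\cdot\|_\infty$ is the supremum over arguments and coordinates. Covering numbers $\mathcal N$ allow arbitrary centers. We write $[M]=\{1,\dots,M\}$, assume $n\ge3$, and set $\Lambda=\log(np(d+k))$, where $k$ is the noise dimension. Constants $c,C$, and those implicit in $\asymp$, depend only on the parameters $(q,\mathbf t,\boldsymbol\alpha,K)$ introduced below. They never depend on $d$, $k$, $p$ or the intermediate dimensions.

## 2 Statistical setting

We observe $n$ independent copies of $(X,Y)$, where $Y=f^*(X,\varepsilon)$. The variables $X\in[0,1]^d$ and $\varepsilon\in[0,1]^k$ are independent, and the law $\mathbb P_\varepsilon$ is known.

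As in Chen, Guo and Shen (2026), $f^*$ belongs to the class $\mathcal G=\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\alpha,K)$, $K\ge1$, of compositions $g_q\circ\cdots\circ g_0$. Here $g_i$ maps $[a_i,b_i]^{d_i}$ to $[a_{i+1},b_{i+1}]^{d_{i+1}}$, all endpoints lie in $[-K,K]$, $d_0=d+k$ and $d_{q+1}=p$. Each coordinate of $g_i$ depends on at most $t_i$ variables and has $\alpha_i$-Hölder norm at most $K$. Thus $Y\in\mathcal Y=[-K,K]^p$. Define
$$
\alpha_i^*=\alpha_i\prod_{l>i}(\alpha_l\wedge1),\qquad \gamma=\min_i\frac{\alpha_i^*}{t_i},\qquad \bar\gamma=\gamma\wedge\frac12,\qquad\theta=\frac{2\gamma-1}{2\gamma+1}.
$$

A function $\rho$ on $\mathcal Y^2$ has *negative type* if $\rho(y,y')=\|\Psi(y)-\Psi(y')\|_{\mathbb H}^2$ for a continuous map $\Psi$ into a Hilbert space. The associated loss is
$$
\mathcal L_\rho(f;x,y)=\mathbb E\,\rho(y,f(x,\varepsilon))-\tfrac12\mathbb E\,\rho(f(x,\varepsilon),f(x,\varepsilon')),
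$$
where $\varepsilon'$ is an independent copy of $\varepsilon$. Let $\mathcal R_\rho(f)$ and $\mathcal R_{\rho,n}(f)$ be its population and sample means, and let $\mathcal E_\rho(f)=\mathcal R_\rho(f)-\mathcal R_\rho(f^*)$. With $\mu_f(x)=\mathbb E\Psi(f(x,\varepsilon))$, expanding the squares gives
$$
\mathcal L_\rho(f;x,y)=\|\Psi(y)-\mu_f(x)\|_{\mathbb H}^2,\qquad \mathcal E_\rho(f)=\mathbb E\|\mu_f(X)-\mu_{f^*}(X)\|_{\mathbb H}^2. \tag{1}
$$
Given $m\ge2$ independent noise draws for each observation, the Monte Carlo objective is
$$
\mathcal R^{(m)}_{\rho,n}(f)=\frac1n\sum_{i=1}^n\Big[\frac1m\sum_{j}\rho(Y_i,f(X_i,\varepsilon_{ij}))-\frac1{2m(m-1)}\sum_{j\ne j'}\rho(f(X_i,\varepsilon_{ij}),f(X_i,\varepsilon_{ij'}))\Big].
$$
For $m=\infty$, it is understood to equal $\mathcal R_{\rho,n}(f)$.

The distance $\rho_0(y,y')=\|y-y'\|_2$ has negative type on all of $\mathbb R^p$ (Schoenberg, 1938) and yields the energy loss. We omit the subscript in this case. The *engression estimator* $\widehat f_m$ minimizes $\mathcal R_n^{(m)}$ over the class $\mathcal F_{\rm NN}$ of Section 3.

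For $\omega>0$, replace every coordinate $y_j$ by $\omega^{-1}(\cos\omega y_j,\sin\omega y_j)$. The distance becomes
$$
\rho_\omega(y,y')=\Big(\frac1p\sum_{j=1}^p\frac{2-2\cos(\omega(y_j-y_j'))}{\omega^2}\Big)^{1/2}\le\rho_0(y,y'),
$$
which again has negative type. Set
$$
N=\lceil\log n\rceil,\qquad\omega_\nu=\frac{\nu}{4KN},\qquad\widetilde\rho=\sum_{\nu=1}^N\rho_{\omega_\nu}.
$$
The *lifted engression estimator* $\widetilde f_m$ minimizes $\mathcal R^{(m)}_{\widetilde\rho,n}$ over the same class. Both estimators are evaluated by the original excess energy risk $\mathcal E$.

## 3 Deep neural network classes

Let $\mathcal F(L,w,s,B)$ denote the scalar ReLU networks on $[0,1]^{d+k}$ with $L$ hidden layers of width $w$, at most $s$ nonzero parameters, all parameters in $[-1,1]$, and output clipped to $[-B,B]$. We use two results from Proposition 2 and Lemma 3 of Chen, Guo and Shen (2026), which build on Schmidt-Hieber (2020) and Schmidt-Hieber and Vu (2024).

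* **(N1)** For $0<\delta\le1$, the logarithm of the sup-norm $\delta$-covering number of $\mathcal F(L,w,s,B)$ is at most $(s+1)\log(2(L+1)V^2/\delta)$, where $V=2(d+k+1)(w+1)^L$.
* **(N2)** For fixed $\mathbf d$ and every $l\ge1$, each scalar member of $\mathcal G$ is within $2^{-l}$ of a network with depth $O(l)$, width $O(2^{l/\gamma})$ and sparsity $O(l2^{l/\gamma})$.

We add up networks of increasing size and decreasing amplitude. For a sufficiently large integer constant $C_1$, put $w_l=\lceil C_12^{l/\gamma}\rceil$ and $L_n=\lceil\log_2n\rceil$. Define
$$
\mathcal S=\Big\{\operatorname{clip}_{[-K,K]}\Big(\sum_{l=1}^{L_n}h_l\Big):h_l\in\mathcal F(C_1l,\,w_l,\,3lw_l,\,3K2^{-l})\Big\},\qquad\mathcal F_{\rm NN}=\mathcal S^p.
$$
This class is compact, so the minimizers exist. Only the following two properties of it are used.

**Proposition 1.** *(i) For every $\delta>0$, $\log\mathcal N(\delta,\mathcal S,\|\cdot\|_\infty)\le C\Lambda^3\delta^{-1/\gamma}$. (ii) Every member of $\mathcal G$ is within $K/n$ of $\mathcal F_{\rm NN}$ in the sup-norm.*

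*Proof.* For (i), assume $\delta\le K$. The levels with $3K2^{-l}\le\delta/4$ contribute at most $\delta/2$ in total. Cover each remaining level at radius $1\wedge\delta/(2L_n)$. By (N1), the entropy is at most
$$
C\Lambda\{\Lambda^2+\log(K/\delta)\}\,(n\wedge\delta^{-1})^{1/\gamma}\le C\Lambda^3\delta^{-1/\gamma}.
$$
For (ii), one coordinate $g$ of a member of $\mathcal G$ involves at most $t_0\cdots t_q$ variables in each layer. Hence (N2) applies to $g$ with constants independent of $\mathbf d$. Take networks $g^{(l)}$ with $\|g^{(l)}-g\|_\infty\le K2^{-l}$, and $g^{(0)}=0$. After parallelization and padding with identity layers, $h_l=g^{(l)}-g^{(l-1)}$ belongs to the $l$th class. The sum telescopes. ∎

## 4 Convergence rates and error analysis

The rates are expressed through
$$
\phi_n(p)=\begin{cases}n^{-\gamma},&\gamma\le1/2,\\[2pt] n^{-1/2}\,(1\wedge p/n)^{\theta/2},&\gamma>1/2.\end{cases}
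$$
For $\gamma>1/2$, this increases from $n^{-2\gamma/(2\gamma+1)}$ at $p=1$ to $n^{-1/2}$ at $p=n$.

The upper bounds hold for every class $\mathcal G$. The lower bounds require room to combine a signal, a covariate and a noise variable.

**Condition (L).** The output layer has $t_q\ge3$, and $\gamma=\alpha^*_{i_*}/t_{i_*}$ for some $i_*<q$. Each of $d,k,d_1,\dots,d_q$ is at least $3(p\wedge n)+t_{i_*}$. The noise is uniform on $[0,1]^k$, and $K$ exceeds a constant $K_0(q,\mathbf t,\boldsymbol\alpha)$.

The first requirement can always be met by appending an output layer with three arguments and smoothness $1\vee3\gamma$. This does not change $\gamma$.

**Theorem 2 (minimax rate).**

*(a) For all dimensions, all laws $\mathbb P_X,\mathbb P_\varepsilon$, all $f^*\in\mathcal G$ and $2\le m\le\infty$,*
$$
\mathbb E\,\mathcal E(\widetilde f_m)\le C\Lambda^7\{\phi_n(p)+(nm)^{-\bar\gamma}\}.
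$$
*(b) Under Condition (L), there is a law $\mathbb P_X$ such that every estimator $\widehat f$ satisfies*
$$
\sup_{f^*\in\mathcal G}\mathbb E\,\mathcal E(\widehat f)\ge c\,\phi_n(p).
$$

**Theorem 3 (rate of engression).**

*(a) In the setting of Theorem 2(a),*
$$
\mathbb E\,\mathcal E(\widehat f_m)\le C\Lambda^5\{\phi_n(p^2)+(nm)^{-\bar\gamma}\}.
$$
*(b) Assume Condition (L), $\gamma>1/2$, $p\ge16$ and $n\ge64$. There are a law $\mathbb P_X$ and a generator $f^*\in\mathcal G$, affine in $\varepsilon$ and independent of $x$, such that every estimator with*
$$
\mathbb E\,\mathcal R_n(\widehat f)\le\mathbb E\inf_{f\in\mathcal G}\mathcal R_n(f)+c\,\phi_n(p^2) \tag{2}
$$
*satisfies $\mathbb E\,\mathcal E(\widehat f)\ge c\,\phi_n(p^2)$. Condition (2) holds for $\widehat f_\infty$ when $n\ge C$. It holds for $\widehat f_m$ when $C\Lambda^4\{(nm)^{-1/2}+n^{-1}\}\le\phi_n(p^2)$.*

If $\gamma\le1/2$ or $p<16$, then $\phi_n(p^2)\asymp\phi_n(p)$ and Theorem 2(b) applies. Under Condition (L), the worst-case rate of $\widehat f_\infty$ is thus $\phi_n(p^2)$ in all cases, up to logarithms.

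We make three comments. First, ordinary engression with just $m=2$ draws has excess risk at most $C\Lambda^5n^{-\bar\gamma}$, even when $p\gg n$. For every $\gamma$, this exponent exceeds the fixed-dimensional exponent $\gamma/(2\gamma+1)$ of Chen, Guo and Shen (2026). It is minimax when $p\ge n$ or $\gamma\le1/2$.

Second, when $\gamma>1/2$ and $p=n^a$ with $0<a<1$, engression loses a power of $n$. For $\gamma=3/2$ and $p=\sqrt n$, its rate is $n^{-1/2}$, while lifted engression attains $n^{-5/8}$. The Monte Carlo terms are negligible for $m\ge n$. For comparison, standard localization with the entropy of the product class gives only $(p/n)^{2\gamma/(2\gamma+1)}$, which here is $n^{-3/8}$.

Third, this loss is caused by the score. Condition (2) covers exact minimization over $\mathcal G$ itself and over any larger class. In the example, the empirical loss reacts at first order to the average change in the coordinate variances. The population risk penalizes the individual changes only weakly, so the minimizer uses them to fit noise.

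### 4.1 Error decomposition

Put $Z_\rho(f)=\mathcal E_\rho(f)-\{\mathcal R_{\rho,n}(f)-\mathcal R_{\rho,n}(f^*)\}$, and define
$$
\Gamma(\rho)=\mathbb E\sup_{f\in\mathcal F_{\rm NN}}\{2Z_\rho(f)-\mathcal E_\rho(f)\},\qquad
\Xi_m(\rho)=\mathbb E\sup_{f\in\mathcal F_{\rm NN}}|\mathcal R^{(m)}_{\rho,n}(f)-\mathcal R_{\rho,n}(f)|.
$$
The first quantity is an offset complexity in the spirit of Liang, Rakhlin and Sridharan (2015). Both are subadditive and positively homogeneous in $\rho$.

**Lemma 4.** *If $\widehat f$ minimizes $\mathcal R^{(m)}_{\rho,n}$ over $\mathcal F_{\rm NN}$, then*
$$
\mathbb E\,\mathcal E_\rho(\widehat f)\le\underbrace{2\inf_{f\in\mathcal F_{\rm NN}}\mathcal E_\rho(f)}_{\text{approximation error}}+\underbrace{\Gamma(\rho)}_{\text{stochastic error}}+\underbrace{4\,\Xi_m(\rho)}_{\text{Monte Carlo error}}.
$$

*Proof.* Write $\mathcal E_\rho(\widehat f)=\{2Z_\rho(\widehat f)-\mathcal E_\rho(\widehat f)\}+2\{\mathcal R_{\rho,n}(\widehat f)-\mathcal R_{\rho,n}(f^*)\}$. For fixed $f\in\mathcal F_{\rm NN}$, minimality gives $\mathcal R_{\rho,n}(\widehat f)\le\mathcal R_{\rho,n}(f)+2\sup|\mathcal R^{(m)}_{\rho,n}-\mathcal R_{\rho,n}|$. Take expectations. ∎

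Vector contraction (Maurer, 2016) would cost a factor $\sqrt p$ in the last two terms. We avoid it by covering root mean squares directly. The proof uses Maurey's sampling method (Pisier, 1981) at several resolutions, as is done for convex hulls by Carl, Kyrezi and Pajor (1999).

**Lemma 5.** *Let $\mathcal V_1,\dots,\mathcal V_p$ be classes of measurable $[0,1]$-valued functions on a common space. Suppose that $\log\mathcal N(\delta,\mathcal V_j,\|\cdot\|_\infty)\le A\delta^{-1/\gamma}$ for $0<\delta\le1$, where $A\ge\log(2p)$. Let $\pi$ be a probability vector with at most $P$ nonzero entries, and let $\mathcal V_\pi=\{(\sum_j\pi_jv_j^2)^{1/2}:v_j\in\mathcal V_j\}$. For every probability measure $Q$ and $0<\eta\le1$,*
$$
\log\mathcal N(9\eta,\mathcal V_\pi,L^2(Q))\le CA\log^2(2P)\times\begin{cases}\eta^{-1/\gamma},&\gamma\le1/2,\\ \min\{\eta^{-2},\,P^{1-1/(2\gamma)}\eta^{-1/\gamma}\},&\gamma>1/2.\end{cases}
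$$

For $\beta\ge1$ and $P\le p$, call $\rho$ *$(\beta,P)$-regular* if it has negative type, is bounded by $2K$, and has the form
$$
\rho(y,y')=\varphi\Big(\big(\textstyle\sum_j\pi_j\,u(y_j-y_j')^2\big)^{1/2}\Big).
$$
Here $\pi$ is as in Lemma 5, $\varphi$ is $\beta$-Lipschitz, and $u:[-2K,2K]\to[0,2K]$ is $1$-Lipschitz. Every $\rho_\omega$, $\omega\ge0$, is $(1,p)$-regular.

**Lemma 6.** *Let $\rho$ be $(\beta,P)$-regular.*

*(a) If $\gamma>1/2$, then $\Gamma(\rho)\le C\Lambda^5P^\theta\beta^{1-\theta}n^{-(1+\theta)/2}$.*

*(b) If $\beta=1$, then $\Gamma(\rho)\le C\Lambda^4n^{-\bar\gamma}$ and $\Xi_m(\rho)\le C\Lambda^4\{(nm)^{-\bar\gamma}+n^{-1}\}$.*

For the energy score, part (a) produces the factor $p^\theta$. A lifted score is an exact mixture of scores that each involve only a few random coordinates. This reduces the factor to $p^{\theta/2}$.

**Proposition 7.** *For $0<\omega\le1/(4K)$, $\ \Gamma(\rho_\omega)\le C\omega^{-1}\Lambda^5\phi_n(p)$.*

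It remains to return to the energy risk. A pointwise comparison of the distances does not suffice, because the risk integrates them against a signed measure. We use Richardson extrapolation in $\omega^2$ instead.

**Proposition 8.** *Every generator $f$ with values in $\mathcal Y$ satisfies $\mathcal E(f)\le2\mathcal E_{\widetilde\rho}(f)+6K/n$.*

## 5 Conclusion

For compositional generators with $\gamma>1/2$, the response dimension costs a factor $p^{\theta/2}$ in the minimax energy risk and a factor $p^\theta$ for engression, until the respective rates reach $n^{-1/2}$. Lifting the coordinates removes the difference without changing the generator class.

The logarithmic factors and the Monte Carlo terms are not claimed to be sharp, and the architecture uses knowledge of $\gamma$. The lower bounds use finitely supported designs whose dimension grows with $p\wedge n$. The optimal dependence on $p$ for fixed $d$ and $k$ remains open.

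## 6 Proofs and additional results

### 6.1 Auxiliary results

We first record three standard inequalities. Part (a) combines symmetrization with the truncated Dudley bound. Part (b) is Theorem 2.1 of van der Vaart and Wellner (2011). Part (c) is the Hoffmann-Jørgensen moment inequality (van der Vaart and Wellner, 1996, Proposition A.1.6).

**Lemma 9.** *Let $\mathcal A$ be a sup-norm separable class of measurable functions bounded by $1$, and put $\operatorname{Ent}(\eta)=1+\sup_Q\log\mathcal N(\eta,\mathcal A,L^2(Q))$. For independent $W_1,\dots,W_{n'}$, let $D=\sup_{g\in\mathcal A}|\frac1{n'}\sum_i\{g(W_i)-\mathbb Eg(W_i)\}|$.*

*(a) For $0<\eta_0\le1$, $\ \mathbb ED\le C\{\eta_0+(n')^{-1/2}\int_{\eta_0}^1\operatorname{Ent}(\eta)^{1/2}d\eta\}$.*

*(b) If the $W_i$ are identically distributed and $\mathbb Eg(W_1)^2<\delta^2<1$ for all $g\in\mathcal A$, then $\mathbb ED\le C\{\mathcal J/\sqrt{n'}+\mathcal J^2/(\delta^2n')\}$, where $\mathcal J=\int_0^\delta\operatorname{Ent}(\eta)^{1/2}d\eta$.*

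*(c) $(\mathbb ED^2)^{1/2}\le C(\mathbb ED+1/n')$.*

The next lemma adapts the lower bound construction of Schmidt-Hieber (2020). Write $x=(x',v_1,v_2,\dots)$ with $x'\in[0,1]^{t_{i_*}}$. Consider the following five smooth functions $G(z,v,e)$ on $[-1,1]^3$:
$$
0,\qquad z,\qquad v\{e+ze(1-e)\},\qquad2e-1,\qquad(2e-1)\sqrt{1+z(2v-1)/4}. \tag{3}
$$

**Lemma 10.** *Assume Condition (L), and let $1\le M\le p\wedge n$ and $J\ge1$. There are distinct points $x'_1,\dots,x'_J$ with the following property. For $0<\delta\le J^{-\gamma}$ and $\sigma\in\{\pm1\}^{M\times J}$, there are functions $h_1,\dots,h_M$ with $h_j(x'_u)=\delta\sigma_{ju}$ such that $\mathcal G$ contains every generator whose coordinates each have the form $G(h_j(x'),v_j,\varepsilon_l)$, with $j\le M$, $l\le M+1$ and $G$ from (3).*

*Proof.* Take grid points with separation at least $2r$, where $r\asymp J^{-1/t_{i_*}}$ and $r\le1$. Let $\chi$ be a smooth $[0,1]$-valued bump supported in the unit ball, with $\chi(0)=1$. Put $b=\prod_{l>i_*}(\alpha_l\wedge1)$. In layer $i_*$, compute
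$$
\delta^{1/b}\sum_u\sigma_{ju}\,\chi((x'-x'_u)/r),\qquad j\in[M].
$$
These functions take values in $[-1,1]$. Their Hölder norms are bounded in terms of $(q,\mathbf t,\boldsymbol\alpha)$, because $\delta^{1/b}\le J^{-\alpha_{i_*}/t_{i_*}}$. In each later layer $l$, apply $z\mapsto\operatorname{sign}(z)|z|^{\alpha_l\wedge1}$, which has bounded $\alpha_l$-Hölder norm on $[-1,1]$. This defines $h_j$. In layer $q$, also compose with $G$. All other required variables are carried by coordinate projections. At most $3M+t_{i_*}$ intermediate coordinates are used in each layer. ∎

### 6.2 Proofs in Section 4.1

*Proof of Lemma 5.* Put $\delta_0=1\wedge\eta\sqrt P$ and $\delta_l=2^{-l}\delta_0$. Let $L\ge0$ be the first index with $\delta_L\le\eta$. Then $\delta_L>\eta/2$ and $L\le C\log(2P)$. Fix a minimal $\delta_l$-cover of each $\mathcal V_j$.

Given $v_j\in\mathcal V_j$, choose a center $\widetilde v_{jl}$ within $\delta_l$ of it and put $v_{jl}=(\widetilde v_{jl}-\delta_l)_+$. If $\delta_0=1$, take $v_{j0}=0$ instead. In either case,
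$$
0\le v_{jl}\le v_j\le v_{jl}+2\delta_l,\qquad|v_{jl}^2-v_{j,l-1}^2|\le8\delta_lv_j.
$$
Let $r_l=\lceil L\delta_l^2/\eta^2\rceil$, and draw independent indices $j(l,s)$ from $\pi$. Define
$$
D=\sum_j\pi_jv_j^2,\qquad\widehat D=\sum_j\pi_jv_{j0}^2+\sum_{l=1}^L\frac1{r_l}\sum_{s=1}^{r_l}\big(v_{j(l,s),l}^2-v_{j(l,s),l-1}^2\big).
$$
At each point of the underlying space,
$$
0\le D-\mathbb E\widehat D\le4\eta\sum_j\pi_jv_j\le4\eta\sqrt D,\qquad\operatorname{Var}\widehat D\le\sum_{l=1}^L\frac{64\delta_l^2D}{r_l}\le64\eta^2D.
$$
If $D=0$, then $\widehat D=0$. Otherwise, $|\widehat D_+^{1/2}-D^{1/2}|\le|\widehat D-D|/\sqrt D$. Hence $\mathbb E|\widehat D_+^{1/2}-D^{1/2}|^2\le80\eta^2$ everywhere. By Fubini's theorem, some realization of $\widehat D_+^{1/2}$ is within $9\eta$ of $D^{1/2}$ in $L^2(Q)$.

We count the possible functions $\widehat D$. Each sampled term is specified by one index and two centers, and $r_l\le5L\delta_l^2/\eta^2$. The logarithm of the count is therefore at most
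$$
\mathbf 1\{\delta_0<1\}PA\delta_0^{-1/\gamma}+\sum_{l=1}^Lr_l(\log p+2A\delta_l^{-1/\gamma})\le\frac{CA\log^2(2P)}{\eta^{2}}\max_{\eta/2\le\delta\le\delta_0}\delta^{2-1/\gamma}.
$$
The maximum is attained at $\eta/2$ if $\gamma\le1/2$, and at $\delta_0$ otherwise. ∎

*Proof of Lemma 6.* Apply Lemma 5, with $A=C\Lambda^3$, to the functions $u(y_j-f_j(x,\varepsilon))/(2K)$ and to the functions $u(f_j(x,\varepsilon)-f_j(x,\varepsilon'))/(2K)$. This bounds the uniform entropy of the two classes
$$
\{\rho(y,f(x,\varepsilon))\},\qquad\{\rho(f(x,\varepsilon),f(x,\varepsilon'))\},\qquad f\in\mathcal F_{\rm NN}. \tag{4}
$$
By Jensen's inequality, covers under product measures remain covers after the noise is integrated out. The bounds thus pass to $\xi_f=\mathcal L_\rho(f;\cdot)-\mathcal L_\rho(f^*;\cdot)$. After division by $8K$, all three classes are bounded by $1$ and satisfy, for $0<\eta\le1$,
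$$
\operatorname{Ent}(\eta)\le C\Lambda^5(\beta/\eta)^{1/\bar\gamma}. \tag{5}
$$
If $\gamma>1/2$, they also satisfy
$$
\operatorname{Ent}(\eta)\le CB\eta^{-1/\gamma},\qquad B=\Lambda^5P^{1-1/(2\gamma)}\beta^{1/\gamma}. \tag{6}
$$

(a) Since $\rho\le2K$, (1) gives $\mathcal E_\rho(f)\le2K$ and $|\xi_f|\le2\sqrt{2K}\|\mu_f-\mu_{f^*}\|_{\mathbb H}$. Therefore
$$
\mathbb E\xi_f^2\le8K\,\mathcal E_\rho(f).
$$
Bernstein-type control of the energy loss also underlies the bounds of Chai, Fan and Gu (2026) and Tan, Li and Xue (2026).

Put $s=(B/n)^{2\gamma/(2\gamma+1)}\ge1/n$. It suffices to prove $\Gamma(\rho)\le Cs$, and we may assume $s\le1$. Let $a=\frac12-\frac1{4\gamma}\in(0,\frac12)$, so that $\sqrt{B/n}=s^{1-a}$. For $s\le t\le4K$, let $D_t$ be the supremum of $|Z_\rho(f)|$ over $\mathcal E_\rho(f)\le t$, or zero if there is no such $f$. Lemma 9(b) with $\delta^2=t/(6K)$, followed by Lemma 9(c), gives
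$$
(\mathbb ED_t^2)^{1/2}\le C\{s^{1-a}t^a+s^{2-2a}t^{2a-1}+1/n\}\le Cs(t/s)^a.
$$
On the shell $2^{j-1}s<\mathcal E_\rho(f)\le2^js$, we have $2Z_\rho-\mathcal E_\rho\le Z_\rho^2/\mathcal E_\rho$. Summing over the nonempty shells yields
$$
\Gamma(\rho)\le2\mathbb ED_s+\sum_{j}\frac{\mathbb ED_{2^js}^2}{2^{j-1}s}\le Cs\sum_{j\ge0}2^{j(2a-1)}\le Cs.
$$

(b) For $n'$ independent summands, take $\eta_0=(n')^{-\bar\gamma}\vee n^{-1}$. Then
$$
(n')^{-1/2}\int_{\eta_0}^1\eta^{-1/(2\bar\gamma)}d\eta\le(n')^{-1/2}\eta_0^{1-1/(2\bar\gamma)}\log n\le\eta_0\log n.
$$
By (5) and Lemma 9(a), the expected uniform deviation is at most $C\Lambda^4\eta_0$. With $n'=n$, this bounds $\Gamma(\rho)\le2\mathbb E\sup|Z_\rho|$.

For $\Xi_m$, condition on the data and use the classes (4). The first part of the Monte Carlo objective is an average of $nm$ independent terms. By Hoeffding's representation, the second is an average, over permutations of $[m]$, of means of $n\lfloor m/2\rfloor$ independent terms formed from disjoint pairs. Move the average over permutations outside the supremum and apply the same bound. ∎

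*Proof of Proposition 7.* If $\gamma\le1/2$ or $p\ge n$, Lemma 6(b) suffices. Otherwise, we expand the distance in a power series, as in the random feature construction of Kar and Karnick (2012). For $0\le z\le1$,
$$
\sqrt{1-z}=\sum_{r\ge1}a_r(1-z^r),\qquad a_r=\frac{4^{-r}}{2r-1}\binom{2r}r\le r^{-3/2}.
$$
Take $z=p^{-1}\sum_j\cos(\omega(y_j-y_j'))$. For $S=(j_1,\dots,j_r)\in[p]^r$, put
$$
\rho^S(y,y')=1-\prod_{s=1}^r\cos(\omega(y_{j_s}-y'_{j_s})).
$$
We obtain the uniformly convergent representation
$$
\rho_\omega=\frac{\sqrt2}\omega\sum_{r\ge1}a_r\,p^{-r}\sum_{S\in[p]^r}\rho^S. \tag{7}
$$

We claim that $\rho^S$ is $(\sqrt r,r\wedge p)$-regular. It is bounded by $1$. It equals half the squared distance between tensor products of the unit vectors $(\cos\omega y_{j_s},\sin\omega y_{j_s})$, so it has negative type. It has the required form with $\pi$ the empirical distribution of $S$ and
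$$
u(t)=\omega^{-1}\sqrt{-\log\cos\omega t},\qquad\varphi(z)=1-e^{-r\omega^2z^2}.
$$
The function $\varphi$ is $\sqrt r$-Lipschitz. For $0<w=|\omega t|\le1/2$, the inequality $-\log\cos w\ge w^2/2$ gives $|u'(t)|\le\tan w/(\sqrt2w)\le1$. This proves the claim.

By (7), subadditivity and Lemma 6(a),
$$
\Gamma(\rho_\omega)\le\frac{C\Lambda^5}{\omega\,n^{(1+\theta)/2}}\sum_{r\ge1}r^{-1-\theta/2}(r\wedge p)^\theta\le\frac{C\Lambda^5p^{\theta/2}}{\omega\,n^{(1+\theta)/2}},
$$
where the last step splits the sum at $r=p$. ∎

*Proof of Proposition 8.* Fix $y\ne y'$ in $\mathcal Y$, and write $\Delta_j=y_j-y'_j$ and $R=(2K)^{-2}$. The entire function $s(w)=2(1-\cos\sqrt w)/w$ satisfies $|s(w)-1|\le2\cosh1-3<0.1$ for $|w|\le1$. Therefore $p^{-1}\sum_j\Delta_j^2s(z\Delta_j^2)$ has positive real part on $|z|\le R$. Its principal square root $F(z)$ is analytic near this disc and bounded by $3K$ on it. Moreover, $F(\omega^2)=\rho_\omega(y,y')$.

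Interpolate $F$ at the nodes $z_\nu=\omega_\nu^2\le R/4$, $\nu\in[N]$. The Lagrange weights for evaluation at zero do not depend on $(y,y')$ and satisfy
$$
c_\nu=\prod_{l\ne\nu}\frac{l^2}{l^2-\nu^2},\qquad|c_\nu|=\frac{2(N!)^2}{(N-\nu)!\,(N+\nu)!}\le2.
$$
Hermite's remainder formula gives
$$
\Big|F(0)-\sum_\nu c_\nu F(z_\nu)\Big|=\Big|\frac1{2\pi i}\oint_{|z|=R}\frac{F(z)}z\prod_\nu\frac{-z_\nu}{z-z_\nu}\,dz\Big|\le3K\,3^{-N}\le\frac{3K}n.
$$
Thus $|\rho_0-\sum_\nu c_\nu\rho_{\omega_\nu}|\le3K/n$ on $\mathcal Y^2$, the diagonal being trivial.

Given $X$, let $Y,Y'$ be drawn from $f^*$ and $\widetilde Y,\widetilde Y'$ from $f$, all independently. Then
$$
\mathcal E_\rho(f)=\mathbb E\big[\rho(Y,\widetilde Y)-\tfrac12\rho(Y,Y')-\tfrac12\rho(\widetilde Y,\widetilde Y')\big].
$$
It follows that $\mathcal E(f)\le\sum_\nu c_\nu\mathcal E_{\rho_{\omega_\nu}}(f)+6K/n$. Each excess risk on the right is nonnegative by (1), so each $c_\nu$ may be replaced by $2$. ∎

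### 6.3 Proofs of Theorems 2 and 3

*Proof of Theorems 2(a) and 3(a).* For $\omega\ge0$, the triangle inequality for $\rho_\omega$ and the bound $\rho_\omega\le\rho_0$ give
$$
|\mathcal L_{\rho_\omega}(f;x,y)-\mathcal L_{\rho_\omega}(g;x,y)|\le2\|f-g\|_\infty. \tag{8}
$$
By Proposition 1(ii), $\inf_{\mathcal F_{\rm NN}}\mathcal E_{\rho_\omega}\le2K/n$. Note also that $1/n\le\phi_n(p)$.

The two parts of Lemma 6 give $\Gamma(\rho_0)\le C\Lambda^5\phi_n(p^2)$. Together with the bound on $\Xi_m(\rho_0)$ and Lemma 4, this proves Theorem 3(a).

Since $\sum_\nu\omega_\nu^{-1}\le C\Lambda^2$, Proposition 7 gives $\Gamma(\widetilde\rho)\le C\Lambda^7\phi_n(p)$. For $\widetilde\rho$, the bounds on the other two terms of Lemma 4 are multiplied by $N\le C\Lambda$. Hence $\mathbb E\,\mathcal E_{\widetilde\rho}(\widetilde f_m)\le C\Lambda^7\{\phi_n(p)+(nm)^{-\bar\gamma}\}$. Proposition 8 now proves Theorem 2(a). ∎

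*Proof of Theorem 2(b).* We use Assouad's argument. Suppose that $X$ is uniform on a finite set, and that the conditional law at each design point is determined by its own sign. Suppose that the two embeddings at each point satisfy $\|\mu_+-\mu_-\|_{\mathbb H}^2\ge\Delta$. Suppose also that changing one sign changes the law of the sample by at most $3/4$ in total variation. Every $\mu\in\mathbb H$ satisfies $\|\mu-\mu_+\|^2_{\mathbb H}+\|\mu-\mu_-\|^2_{\mathbb H}\ge\Delta/2$. Averaging (1) over the signs then bounds the minimax risk below by $\Delta/16$.

**The case $\gamma\le1/2$.** Use Lemma 10 with $M=1$, $J=n$ and $\delta=n^{-\gamma}$. Let $X'$ be uniform on the $n$ points, let the other covariates vanish, and let all response coordinates equal $h_1(X')$. Then $\Delta=2\delta$. A given design point is unobserved with probability $(1-1/n)^n\ge1/4$, which gives the total variation bound.

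**The case $\gamma>1/2$.** Take
$$
M=p\wedge n,\qquad J=\lceil(n/M)^{1/(2\gamma+1)}\rceil,\qquad\delta=c_1J^{-\gamma},
$$
with $c_1\le1/2$ small. Let $(U,I)$ be uniform on $[J]\times[M]$. Set $X'=x'_U$ and $v_j=\mathbf 1\{I=j\}$ for $j\le M$, and let the other covariates vanish. Form $M$ blocks of $\lfloor p/M\rfloor$ response coordinates, and set the remaining coordinates to zero. On block $j$, let every coordinate equal
$$
v_j\{\varepsilon_1+h_j(X')\varepsilon_1(1-\varepsilon_1)\}.
$$
This generator belongs to $\mathcal G$ by Lemma 10.

At the design point $(u,j)$, only block $j$ is nonzero. Its value has the law $Q_\pm$ of $\varepsilon_1\pm\delta\varepsilon_1(1-\varepsilon_1)$, according to $\sigma_{ju}$. Both laws have densities on $[0,1]$ between $(1+\delta)^{-1}$ and $(1-\delta)^{-1}$, so $\operatorname{KL}(Q_+,Q_-)\le C\delta^2$. Changing one sign gives a divergence of at most $Cn\delta^2/(MJ)\le Cc_1^2$ between the sample laws. For small $c_1$, Pinsker's inequality gives the total variation bound.

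The means of $Q_\pm$ differ by $\delta/3$. Let $F_\pm$ be their distribution functions. The one-dimensional energy identity and the Cauchy–Schwarz inequality give
$$
\|\mu_+-\mu_-\|_{\mathbb H}^2=\sqrt{\frac{\lfloor p/M\rfloor}p}\int_0^1(F_+-F_-)^2\ge\frac{\delta^2}{9\sqrt{2M}}\asymp M^{-1/2}\Big(\frac Mn\Big)^{(1+\theta)/2}=\phi_n(p).\qquad∎
$$

*Proof of Theorem 3(b).* We first show that some member of $\mathcal G$ has a much smaller empirical loss than $f^*$. We then show that no generator can achieve this while having small excess risk.

**Construction.** Let $M$ be the largest power of two not exceeding $(p/2)\wedge\sqrt n$. Then $M\ge8$. For a small constant $c_1\le1/4$, put
$$
J=\lceil(n/M^2)^{1/(2\gamma+1)}\rceil,\qquad\delta=c_1J^{-\gamma},\qquad\psi=MJ/n.
$$
With implicit constants independent of $c_1$,
$$
\psi\asymp\phi_n(p^2),\qquad\delta\sqrt{J/n}\asymp c_1\psi,\qquad\delta^2/M\asymp c_1^2\psi. \tag{9}
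$$
Let $H$ be an $M\times M$ Hadamard matrix, and let $(U,I)$ be uniform on $[J]\times[M]$. Set $X'=x'_U$ and $v_j=(1+H_{Ij})/2$ for $j\le M$, and let the other covariates vanish. The design is uniform on $MJ$ points.

Form response blocks $1,\dots,M$ of size $\lfloor p/(2M)\rfloor$. Together they contain a fraction $\lambda\in[1/4,1/2]$ of the coordinates. The other coordinates form block $0$. Put $e_j=2\varepsilon_{j+1}-1$, and let $f^*$ equal $e_j$ on block $j$ for $0\le j\le M$.

For $\sigma\in\{\pm1\}^{M\times J}$, let $f_\sigma$ equal $e_0$ on block $0$, and on block $j\ge1$ let it equal
$$
\sqrt{1+g_j}\,e_j,\qquad g_j=g_j(X)=\delta\sigma_{jU}H_{Ij}.
$$
By Lemma 10, applied with $4\delta$, these generators are realized in $\mathcal G$. Write $\bar g=M^{-1}\sum_jg_j$. Orthogonality of the columns of $H$ gives $\mathbb E\bar g(X)^2=\delta^2/M$ for every $\sigma$.

**Expanding the loss.** Identify a response with its block values $y\in[-1,1]^{M+1}$, and define
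$$
W(e,y)=(1-\lambda)(e_0-y_0)^2+\frac\lambda M\sum_{j=1}^M(e_j-y_j)^2.
$$
For $j\ge1$, let $W_j$ be $W$ with its $j$th term removed. The arithmetic–geometric mean inequality gives
$$
W_j^{-3/2}\le C\prod_{l\in[M]\setminus\{j\}}|e_l-y_l|^{-3/(M-1)}.
$$
Since $\mathbb E_e|e_l-y_l|^{-3/4}\le4$, Jensen's inequality bounds the mean of each factor by $4^{4/(M-1)}$. Hence, uniformly in $y$,
$$
\mathbb E_eW^{-3/2}\le\mathbb E_eW_j^{-3/2}\le C. \tag{10}
$$
As $e_j$ is centered and independent of $W_j$, it follows that
$$
|\mathbb E_e[e_jW^{-1/2}]|=|\mathbb E_e[e_j(W^{-1/2}-W_j^{-1/2})]|\le C/M. \tag{11}
$$

Put $b_j=\sqrt{1+g_j}-1$, so that $|b_j|\le\delta$ and $g_j=2b_j+b_j^2$. The two squared distances in $\mathcal L(f_\sigma;x,y)$ are $W(e,y)+T_1$ and $W(e,e')+T_2$, where
$$
T_1=\frac\lambda M\sum_j\{g_je_j(e_j-y_j)+b_j^2e_jy_j\},\qquad T_2=\frac\lambda M\sum_jg_j(e_j-e_j')^2.
$$
For $W>0$ and $T\ge-W$,
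$$
\frac T{2\sqrt W}-\frac{T^2}{2W^{3/2}}\le\sqrt{W+T}-\sqrt W\le\frac T{2\sqrt W}.
$$
Use the upper bound for $T_1$ and the lower bound for $T_2$. By (11), the terms containing $b_j^2$ contribute at most $C\delta^2/M$. By exchangeability, $\mathbb E[(e_j-e_j')^2(e_l-e_l')^2W^{-3/2}]$ takes one value for $j=l$ and another for $j\ne l$. Both are bounded by (10), so $\mathbb E[T_2^2W^{-3/2}]\le C(\bar g^2+\delta^2/M)$. Consequently,
$$
\mathcal L(f_\sigma;x,y)-\mathcal L(f^*;x,y)\le\frac\lambda{2M}\sum_jg_j\zeta_j(y)+C\Big(\bar g^2+\frac{\delta^2}M\Big), \tag{12}
$$
where
$$
\zeta_j(y)=\mathbb E_e\frac{e_j(e_j-y_j)}{\sqrt{W(e,y)}}-\frac12\mathbb E_{e,e'}\frac{(e_j-e_j')^2}{\sqrt{W(e,e')}}.
$$

**The variables $\zeta_j$.** They are uniformly bounded by (10). Let $y$ have the law of $Y$, which is also the law of $e$. Interchanging $e_j$ and $y_j$ gives
$$
\mathbb E[\zeta_j\mid y_0]=\tfrac12\mathbb E[(e_j-y_j)^2W^{-1/2}\mid y_0]-\tfrac12\mathbb E[(e_j-y_j)^2W^{-1/2}].
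$$
In particular, $\mathbb E\zeta_j=0$. Write $W=(1-\lambda)(e_0-y_0)^2+w$, where $w\in(0,2]$ almost surely and $w$ does not involve $(e_0,y_0)$. For $y_0\in[1/2,1]$,
$$
\frac\partial{\partial y_0}\mathbb E_{e_0}W^{-1/2}=\frac12\Big[\{(1-\lambda)(1+y_0)^2+w\}^{-1/2}-\{(1-\lambda)(1-y_0)^2+w\}^{-1/2}\Big]\le-c.
$$
Thus $\mathbb E[\zeta_j\mid y_0]$ decreases at a rate bounded away from zero on $[1/2,1]$. This proves $\mathbb E\zeta_j^2\ge c$.

**The empirical gain.** Define
$$
S_{ju}=\frac1n\sum_{i=1}^n\mathbf 1\{U_i=u\}H_{I_ij}\,\zeta_j(Y_i).
$$
Since $Y$ is independent of $X$ and $J\le n$, we have $\mathbb ES_{ju}^2\ge c/(nJ)$ and $\mathbb ES_{ju}^4\le C/(nJ)^2$. Hölder's inequality yields $\mathbb E|S_{ju}|\ge c/\sqrt{nJ}$.

Let $n_x$ count the observations at the design point $x$. Simultaneously for all $\sigma$,
$$
\frac1n\sum_i\bar g(X_i)^2\le\psi\,\max_xn_x\cdot\frac{\delta^2}M.
$$
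Moreover,
$$
\mathbb E\max_xn_x\le\log\sum_x\mathbb E\exp(n_x)\le\log(MJ)+2/\psi\le C/\psi,
$$
because $\psi\le Cn^{-1/2}$. Average (12) over the sample and choose $\sigma_{ju}$ opposite in sign to $S_{ju}$. By (9), for sufficiently small $c_1$,
$$
\mathbb E\Big[\inf_{f\in\mathcal G}\mathcal R_n(f)-\mathcal R_n(f^*)\Big]\le-c\delta\sqrt{J/n}+C\delta^2/M\le-c_2\psi \tag{13}
$$
for some constant $c_2>0$.

**From empirical gain to excess risk.** The embedding $\mu^*=\mu_{f^*}$ does not depend on $x$. Put $V_x=n^{-1}\sum_i\mathbf 1\{X_i=x\}(\Psi(Y_i)-\mu^*)$. Then
$$
\mathbb E\sum_x\|V_x\|_{\mathbb H}^2=\frac{\mathbb E\|Y-Y'\|_2}{2n}\le\frac1n.
$$
By (1), every generator $f$ satisfies
$$
\mathcal R_n(f)-\mathcal R_n(f^*)\ge-2\sum_x\langle\mu_f(x)-\mu^*,V_x\rangle_{\mathbb H}\ge-2\Big(MJ\,\mathcal E(f)\sum_x\|V_x\|_{\mathbb H}^2\Big)^{1/2}.
$$
Another application of the Cauchy–Schwarz inequality gives
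$$
\mathbb E[\mathcal R_n(\widehat f)-\mathcal R_n(f^*)]\ge-2\{\psi\,\mathbb E\,\mathcal E(\widehat f)\}^{1/2}.
$$
If (2) holds with a sufficiently small constant, (13) bounds the left side above by $-c_2\psi/2$. Hence $\mathbb E\,\mathcal E(\widehat f)\ge c_2^2\psi/16$, which is the claimed bound by (9).

Finally, (8) and Proposition 1(ii) give
$$
\mathbb E\,\mathcal R_n(\widehat f_m)\le\mathbb E\inf_{f\in\mathcal G}\mathcal R_n(f)+2K/n+2\,\Xi_m(\rho_0).
$$
We have $\Xi_\infty=0$ and $\phi_n(p^2)\ge n^{-(1+\theta)/2}$ with $\theta<1$. Together with Lemma 6(b), this verifies (2) in the stated cases. ∎
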